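# A short convergence proof for gradient sampling with Ideal directions, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract** Maleknia and Shamsi proposed a Gradient Sampling method with Ideal directions (GSI). Their main theorem asserts that, almost surely, either the objective values tend to $-\infty$, or the sampling radius and optimality tolerance tend to zero and all cluster points are Clarke stationary. We show by a planar example that the last assertion is false. We give a short proof of the other assertions, and we prove stationarity for the cluster points of those iterates at which the radius is reduced. The same proof gives the entire original conclusion once an arbitrarily weak safeguard is added to the test that accepts the Ideal direction. It uses $2n$ sample points, treats both search directions together, and is deterministic after one elementary observation about the samples.

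**Keywords** nonsmooth optimization · gradient sampling · Ideal direction · Clarke stationarity

## 1 Introduction

This paper concerns the problem

$$\min\{f(x): x\in\mathbb R^n\}, \tag{1}$$

under the standing assumption that $f$ is locally Lipschitz and of class $C^1$ on an open set $D$ whose complement has measure zero.

Burke, Lewis and Overton [1] introduced the Gradient Sampling (GS) method for such problems. It evaluates gradients at random points near the iterate and searches opposite to the shortest vector in their convex hull. Kiwiel [2] proved that, almost surely, all of its cluster points are Clarke stationary, and the survey [3] clarified the assumptions on $D$. The analysis has been extended to directionally Lipschitz functions by Burke and Lin [4], to subsmooth functions by Boskos, Cortés and Martínez [5], and to noisy evaluations by Berahas, Curtis and Zebiane [6].

Each GS iteration solves a quadratic program. The GSI method of Maleknia and Shamsi [7] often avoids it by using the shortest vector in the bounding box of the gradients. Their main result [7, Theorem 5.1] states that, with zero stopping tolerances, almost surely the method never stops and either $f(x_k)\to-\infty$ or both of the following hold:

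- **(A)** the tolerance $\nu_k$ and the sampling radius $\varepsilon_k$ decrease to zero;
- **(B)** all cluster points of $\{x_k\}$ are Clarke stationary.

Their proof assumes a sample size $m\ge\overline m$, where $2n\le\overline m\le4n$ depends on the limit point. It constructs open sets of favorable samples, derives step size bounds on them, and uses seven lemmas and four cases. Throughout, we refer to the arXiv version of July 2019.

**This theorem cannot be proved as stated, because (B) is false.** Theorem 6.1 gives a counterexample, which covers the parameter values used for planar problems in [7]. On the positive side, Theorem 5.1 establishes the following for every $m\ge2n$.

1. For the unchanged method, everything except (B) holds. The cluster points of the iterates at which the radius is reduced are Clarke stationary, and every cluster point satisfies a coordinatewise stationarity condition.
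2. The whole statement, including (B), holds if the Ideal vector is accepted only when its norm also exceeds $\kappa\|\nabla f(x_k)\|$. The constant $\kappa>0$ may be arbitrarily small.

The simplification comes from two facts. The normalized samples are almost surely dense, and $2n$ suitably chosen gradients determine both search directions exactly. One passage to the limit then replaces the favorable sets, the step size bounds and the four cases. The exceptional null set does not depend on the random limit point, so the countable covering used for that purpose in [5] is also unnecessary.

Several ideas are borrowed. The two-stage plan, inequality (5), and the use of Lebourg's theorem at a rejected step follow [1, 2], as does the appeal to Carathéodory's theorem. Lemma 5.2 is a compressed form of the last step of Kiwiel's proof. Almost sure density of random directions is a familiar device in direct search [8]. The counterexample is similar in spirit to Yuan's example for trust region methods [9], in which steps of very small decrease produce a nonstationary cluster point.

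Section 2 fixes notation and Section 3 describes the method. Section 4 contains two geometric lemmas. Convergence is proved in Section 5, the counterexample is built in Section 6, and Section 7 concludes.

## 2 Preliminaries

We write $B(x,\varepsilon)$ for the closed Euclidean ball, $B_1:=B(0,1)$, and $v^i$ for the $i$-th coordinate of $v$. The Clarke subdifferential is denoted by $\partial f$, and $x$ is *Clarke stationary* if $0\in\partial f(x)$. We use three standard facts from [10].

- **(C1)** $\partial f(x)$ is the convex hull of the limits of $\nabla f(y_l)$ along sequences $y_l\to x$ in $D$ (Theorem 2.5.1).
- **(C2)** The map $\partial f$ is locally bounded and has a closed graph and compact convex values. Moreover, $\nabla f(x)\in\partial f(x)$ wherever $f$ is differentiable (Propositions 2.1.2, 2.1.5 and 2.2.2).
- **(C3)** $f(y)-f(x)=\langle\xi,y-x\rangle$ for some $\xi\in\partial f(z)$ with $z\in[x,y]$ (Lebourg's theorem, Theorem 2.3.7).

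For a nonempty compact set $S\subset\mathbb R^n$, let $\operatorname{co}S$ be its convex hull and let

$$\operatorname{box}S:=\prod_{i=1}^n\Big[\min_{v\in S}v^i,\ \max_{v\in S}v^i\Big]\supset\operatorname{co}S .$$

Denote the points of least norm in $\operatorname{co}S$ and $\operatorname{box}S$ by $g^{\rm s}(S)$ and $g^{\rm I}(S)$, respectively. The latter is the *Ideal vector* of [7]. The inclusion above and the characterization of projections onto convex sets give, for all $v\in\operatorname{co}S$,

$$\|g^{\rm I}(S)\|\le\|g^{\rm s}(S)\|\le\|v\|, \tag{2}$$

$$\langle v,g\rangle\ge\|g\|^2\qquad\text{for } g\in\{g^{\rm s}(S),\,g^{\rm I}(S)\}. \tag{3}$$

## 3 Background on the GSI method

We state the method with one extra parameter $\kappa\in[0,1]$. **The choice $\kappa=0$ is exactly Algorithm 2 of [7]** with zero stopping tolerances.

**Algorithm 1.** Choose a point $x_0$ at which $f$ is differentiable, $\varepsilon_0,\nu_0>0$, $m\in\mathbb N$, and $\mu,\theta,\gamma,c\in(0,1)$. For $k=0,1,\dots$, do the following.

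1. Draw $u_k=(u_{k1},\dots,u_{km})$ uniformly from $B_1^m$, independently of the past. Put $s_{k0}:=x_k$ and $s_{kj}:=x_k+\varepsilon_ku_{kj}$. Stop if $f$ is not differentiable at some $s_{kj}$. Otherwise let $S_k:=\{\nabla f(s_{kj}):0\le j\le m\}$.

2. If $\|g^{\rm I}(S_k)\|>\max\{\nu_k,\ \kappa\|\nabla f(x_k)\|\}$, put $g_k:=g^{\rm I}(S_k)$. Otherwise put $g_k:=g^{\rm s}(S_k)$.

3. If $\|g_k\|\le\nu_k$, put $t_k:=0$, $x_{k+1}:=x_k$, $\nu_{k+1}:=\theta\nu_k$ and $\varepsilon_{k+1}:=\mu\varepsilon_k$.

4. If $\|g_k\|>\nu_k$, put $\nu_{k+1}:=\nu_k$, $\varepsilon_{k+1}:=\varepsilon_k$ and $d_k:=-g_k/\|g_k\|$. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$f(x_k+td_k)-f(x_k)<-ct\|g_k\|. \tag{4}$$
Put $x_{k+1}:=x_k+t_kd_k$ if $f$ is differentiable there. Otherwise take a differentiability point $x_{k+1}$ within distance $\min\{t_k,\varepsilon_k\}$ of $x_k+t_kd_k$ such that $f(x_{k+1})-f(x_k)<-ct_k\|g_k\|$.

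The line search is finite, since (3) gives $\langle\nabla f(x_k),d_k\rangle\le-\|g_k\|$. The point $x_{k+1}$ exists because (4) is strict and $D$ is dense. As $\|x_{k+1}-x_k\|\le2t_k$, every iteration satisfies

$$f(x_k)-f(x_{k+1})\ \ge\ ct_k\|g_k\|\ \ge\ \tfrac c2\|x_{k+1}-x_k\|\,\|g_k\|. \tag{5}$$

Let $\mathcal R:=\{k:\|g_k\|\le\nu_k\}$ be the set of *reduction iterations*. For $k\in\mathcal R$ we have $g_k=g^{\rm s}(S_k)$. Assertion (A) says exactly that $\mathcal R$ is infinite.

## 4 Two properties of the search directions

The first property is continuity with respect to the sampled gradients.

**Lemma 4.1** *Let $T_k=\{v_{k0},\dots,v_{km}\}$ and $T=\{v_0,\dots,v_m\}$, where $v_{kj}\to v_j$ for each $j$. Then $g^{\rm s}(T_k)\to g^{\rm s}(T)$ and $g^{\rm I}(T_k)\to g^{\rm I}(T)$.*

*Proof* The sets $\operatorname{co}T_k$ converge to $\operatorname{co}T$ in the Hausdorff distance. Hence every cluster point of the bounded sequence $g^{\rm s}(T_k)$ lies in $\operatorname{co}T$ and has least norm there. The same argument applies to boxes. ∎

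The second property is that $2n$ points determine both vectors at once.

**Lemma 4.2** *Every nonempty compact set $K\subset\mathbb R^n$ has a subset $V$ of at most $2n$ points such that, for all compact $T$ with $V\subset T\subset\operatorname{co}K$,*

$$g^{\rm s}(T)=g^{\rm s}(K)\qquad\text{and}\qquad g^{\rm I}(T)=g^{\rm I}(K).$$

*Proof* Put $p:=g^{\rm s}(K)$ and $q:=g^{\rm I}(K)$. Since $\operatorname{co}T\subset\operatorname{co}K$ and $\operatorname{box}T\subset\operatorname{box}K$, it suffices to arrange that $p\in\operatorname{co}V$ and $q\in\operatorname{box}V$. If $p=0$, then $q=0$, and $n+1\le2n$ points suffice by Carathéodory's theorem.

If $p\ne0$, write $p$ as a convex combination of points of $K$ with positive weights. By (3), these points lie in the hyperplane $\langle v,p\rangle=\|p\|^2$. Carathéodory's theorem in that hyperplane reduces their number to at most $n$.

For each $i$, the number $q^i$ lies between $p^i$ and an endpoint of the $i$-th side of $\operatorname{box}K$. Add a point of $K$ whose $i$-th coordinate is that endpoint. The resulting set $V$ has at most $2n$ points. Its box contains $p$ and the added points, and therefore contains $q$. ∎

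## 5 Global behavior of the GSI method

### 5.1 Convergence analysis

Call a run of Algorithm 1 *dense* if it never stops and every point of $B_1^m$ is a cluster point of $\{u_k\}$. The next two lemmas concern a single run and involve no probability.

**Lemma 5.1** *Let $m\ge2n$. In a dense run with $\inf_kf(x_k)>-\infty$, the set $\mathcal R$ is infinite.*

*Proof* Suppose not. Then there are $\varepsilon,\nu>0$ with $\varepsilon_k=\varepsilon$ and $\|g_k\|>\nu$ for all large $k$. Summing (5) shows that $t_k\to0$ and $\sum_k\|x_{k+1}-x_k\|<\infty$, so $x_k$ converges to some $\bar x$. Consider the compact set

$$K:=\operatorname{cl}\nabla f\big(B(\bar x,\varepsilon)\cap D\big).$$

By (C1), $\partial f(y)\subset\operatorname{co}K$ whenever $\|y-\bar x\|<\varepsilon$. For large $k$ we thus have $\nabla f(x_k)\in\operatorname{co}K$. Also, the step $t_k/\gamma$ violates (4) for large $k$, so (C3) provides $\xi_k\in\operatorname{co}K$ with

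$$\langle\xi_k,g_k\rangle\le c\|g_k\|^2. \tag{6}$$

Given $y_1,\dots,y_m\in B(\bar x,\varepsilon)\cap D$, density yields a subsequence along which $s_{kj}\to y_j$, and hence $\nabla f(s_{kj})\to\nabla f(y_j)$, for $1\le j\le m$. The cluster points of a sequence form a closed set. Therefore every point of $K^m$ is a cluster point of $(\nabla f(s_{k1}),\dots,\nabla f(s_{km}))$.

List the set $V$ of Lemma 4.2 as $v_1,\dots,v_m$, with repetitions if needed. Take a subsequence along which $\nabla f(s_{kj})\to v_j$ for $1\le j\le m$. By compactness, we may also assume that

$$\nabla f(x_k)\to v_0\in\operatorname{co}K,\qquad \xi_k\to\xi\in\operatorname{co}K,\qquad g_k\to g.$$

Lemmas 4.1 and 4.2 show that $g$ is $g^{\rm s}(K)$ or $g^{\rm I}(K)$. Now (3) and (6) give

$$\|g\|^2\le\langle\xi,g\rangle\le c\|g\|^2,$$

which is impossible because $c<1$ and $\|g\|\ge\nu$. ∎

**Lemma 5.2** *If $\mathcal R$ is infinite and $\bar x$ is a cluster point of $\{x_k\}$, then $(x_k,g_k)\to(\bar x,0)$ along a subsequence.*

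*Proof* Otherwise there is $\delta>0$ such that, for large $k$, $\|x_k-\bar x\|<\delta$ implies $\|g_k\|\ge\delta$. Put $\phi_k:=\min\{\|x_k-\bar x\|,\delta\}$. The sequence

$$f(x_k)+\tfrac{c\delta}{2}\,\phi_k$$

is eventually nonincreasing. Indeed, if $\phi_k<\delta$, this follows from (5) and $\phi_{k+1}-\phi_k\le\|x_{k+1}-x_k\|$. If $\phi_k=\delta$, neither term can increase.

This sequence and the monotone sequence $f(x_k)$ both have $f(\bar x)$ as a cluster point, so both converge to it. Hence $\phi_k\to0$, and so $\|g_k\|\ge\delta$ for all large $k$. This contradicts $\|g_k\|\le\nu_k\to0$ along $\mathcal R$. ∎

We can now prove the main result.

**Theorem 5.1** *Let $m\ge2n$ and $\kappa\in[0,1]$. Almost surely, Algorithm 1 never stops, and either $f(x_k)\to-\infty$, or $\nu_k\downarrow0$, $\varepsilon_k\downarrow0$ and the following hold.*

*(a) Every cluster point $\bar x$ of $\{x_k\}$ satisfies $0\in\operatorname{box}\partial f(\bar x)$.*

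*(b) Every cluster point of $\{x_k\}_{k\in\mathcal R}$ is Clarke stationary.*

*(c) If $\kappa>0$, every cluster point of $\{x_k\}$ is Clarke stationary.*

*Proof* Given the past, each $s_{kj}$ with $j\ge1$ is uniform on a ball, so it lies in $D$ almost surely. The $u_k$ are independent and uniform, so almost surely they visit each nonempty member of a countable base of $B_1^m$ infinitely often. Thus almost every run is dense.

Fix a dense run in which the nonincreasing sequence $f(x_k)$ is bounded below. By Lemma 5.1, $\nu_k\downarrow0$ and $\varepsilon_k\downarrow0$.

Let $\bar x$ be the cluster point in question, and take a subsequence with $(x_k,g_k)\to(\bar x,0)$. For (a) and (c) it exists by Lemma 5.2. For (b) we take it inside $\mathcal R$, where $\|g_k\|\le\nu_k$. Since $s_{kj}\to\bar x$, (C2) lets us assume that $\nabla f(s_{kj})\to v_j\in\partial f(\bar x)$ for $0\le j\le m$. Put $T:=\{v_0,\dots,v_m\}$.

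By (2), $\|g^{\rm I}(S_k)\|\le\|g_k\|$. Lemma 4.1 then gives $g^{\rm I}(T)=0$, which proves (a).

In case (b), $g^{\rm s}(S_k)=g_k$. In case (c), $\kappa\|g^{\rm s}(S_k)\|\le\|g_k\|$, because an accepted Ideal vector has norm greater than $\kappa\|\nabla f(x_k)\|\ge\kappa\|g^{\rm s}(S_k)\|$. In both cases Lemma 4.1 gives

$$0=g^{\rm s}(T)\in\operatorname{co}T\subset\partial f(\bar x).\qquad∎$$

### 5.2 Further results

For the unchanged method, (B) remains true in several common situations.

**Corollary 5.1** *Let $m\ge2n$ and $\kappa=0$. Almost surely, if $\{x_k\}$ is bounded, it has a Clarke stationary cluster point. Moreover, a cluster point $\bar x$ is Clarke stationary in each of the following cases:*

1. *$\{x_k\}$ converges;*
2. *$\partial f(\bar x)$ is a box, for example when $\bar x\in D$ or $n=1$;*
3. *$f$ is convex and $\{x_k\}$ is bounded.*

*Proof* If $\bar x$ is a cluster point, then $f(x_k)\to f(\bar x)$, so the second alternative of Theorem 5.1 applies. The first assertion and case 1 follow from (b), and case 2 follows from (a). In case 3, one cluster point is stationary and hence a minimizer. All cluster points have the same objective value, so all are minimizers. ∎

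*Remark 5.1* The safeguard needs no additional evaluations, and it has no effect while $\kappa\|\nabla f(x_k)\|\le\nu_k$. For $\kappa=1$, (2) shows that the Ideal test always fails, so Algorithm 1 is the GS method. Only $g^{\rm s}$ then matters in Lemma 4.2, and $n+1$ points suffice. The same proof therefore gives Kiwiel's theorem [2, Theorem 3.3] for $m\ge n+1$ under our standing assumption.

*Remark 5.2* Some lower bound on $m$ is necessary, although in [7] it appears only inside the proof. Take $f(x)=\max\{x^1,\dots,x^n,-\sum_ix^i\}\ge0$. Its gradient takes $n+1$ values, any $n$ of which are linearly independent. If $m\le n-1$, then $\|g^{\rm s}(S_k)\|$ is bounded below by a positive constant depending only on $n$. For smaller $\nu_0$, no reduction ever occurs.

## 6 A counterexample

We now show that Theorem 5.1(c) fails for $\kappa=0$. The objective is the $\ell_1$ norm, modified on tiny discs so that the iterates jump back and forth between neighborhoods of two points.

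**Theorem 6.1** *Let $n=2$, $\kappa=0$, $m\ge1$ and $\mu,\theta,\gamma,c,\eta\in(0,1)$. Suppose that $0<\varepsilon_0\le1/3$ and $0<\nu_0\le(1-\theta)/9$. There are a coercive Lipschitz function $f$ satisfying the standing assumption and a point $x_0\in D$ such that, with probability at least $1-\eta$, the sequence $\{x_k\}$ has a cluster point that is not Clarke stationary.*

*Proof* **The orbit.** For $j\ge0$ put

$$\sigma_j:=\nu_0\theta^j,\qquad\alpha_j:=(1-\theta)\sigma_j,\qquad\beta_j:=\sqrt{2\alpha_j-\alpha_j^2}.$$

Then $\sum_j\beta_j<\infty$ and $\beta_j\ge\sqrt{\alpha_j}\ge3\sigma_j$. With $y_j:=1+\sum_{i\ge j}\beta_i$, define

$$a_j:=(\tfrac12+\sigma_j,\ y_j)\to a:=(\tfrac12,1),\qquad b_j:=(-\tfrac12+\sigma_j,\ y_j)\to b:=(-\tfrac12,1).$$

The differences $b_j-a_j=(-1,0)$ and $a_{j+1}-b_j=(1-\alpha_j,-\beta_j)$ are unit vectors. For $h(x):=\|x\|_1$ we have

$$h(b_j)-h(a_j)=-2\sigma_j,\qquad h(a_{j+1})-h(b_j)=\sigma_j+\sigma_{j+1}-\beta_j\le-\sigma_j. \tag{7}$$

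The intended sampling discs are

$$\Delta_{3j}:=B(a_j,\varepsilon_0\mu^j),\qquad\Delta_{3j+1}:=B(b_j,\varepsilon_0\mu^j),\qquad\Delta_{3j+2}:=B(b_j,\varepsilon_0\mu^{j+1}).$$

They miss the coordinate axes. Thus $\nabla h=(1,1)$ on the first disc and $\nabla h=(-1,1)$ on the other two.

**The function.** Write $z_{2j}:=a_j$ and $z_{2j+1}:=b_j$. These points are distinct, differ from $a$ and $b$, and accumulate only at $a$ and $b$. Choose $r_i\in(0,2^{-i}]$ so small that the discs $E_i:=B(z_i,r_i)$ are pairwise disjoint, miss $a$ and $b$, and satisfy

$$m\sum_{k\ge0}\frac{\operatorname{area}(E_i\cap\Delta_k)}{\operatorname{area}(\Delta_k)}\le\frac{\eta}{2^{i+1}}. \tag{8}$$

This is possible because a small disc about $z_i$ meets only finitely many $\Delta_k$. The gradients that we prescribe at the points $z_i$ are

$$w_{2j}:=(2\sigma_j,-1),\qquad w_{2j+1}:=\sigma_j(b_j-a_{j+1}).$$

Put $\omega_i:=w_i-\nabla h(z_i)$ and $\chi(x):=(\max\{0,1-\|x\|^2\})^2$, and define

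$$\psi_i(x):=r_i^2\,\sin\!\Big(\frac{\langle\omega_i,x-z_i\rangle}{r_i^2}\Big)\,\chi\Big(\frac{x-z_i}{r_i}\Big),\qquad f:=h+\sum_{i\ge0}\psi_i .$$

Each $\psi_i$ is $C^1$ and vanishes outside $E_i$. Also $\psi_i(z_i)=0$ and $\nabla\psi_i(z_i)=\omega_i$, so

$$f(z_i)=h(z_i),\qquad\nabla f(z_i)=w_i .$$

Since $0\le\chi\le1$ and $\|\nabla\chi\|\le2$, the product rule gives

$$\nabla\psi_i(x)\in[-1,1]\,\omega_i+B(0,2r_i)\qquad\text{for all }x. \tag{9}$$

The $\omega_i$ are bounded and the supports are disjoint. Hence the partial sums of $\sum_i\psi_i$ have a common Lipschitz constant, and $f$ is Lipschitz. It is coercive because $|f-h|\le1$. The sum is locally finite away from $a$ and $b$, so $f$ is $C^1$ on the complement $D$ of these two points and the axes.

**The point $a$ is not stationary.** Near $a$ we have $\nabla h=(1,1)$, and as $x\to a$ the only discs that can contain $x$ are the $E_{2j}$ with $j\to\infty$. For $e:=(2,-1)$,

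$$\langle e,(1,1)\rangle=1,\qquad\langle e,\omega_{2j}\rangle=\langle e,(2\sigma_j-1,-2)\rangle=4\sigma_j\to0 .$$

By (9), $\langle e,\nabla f(x)\rangle\to1$ as $x\to a$ in $D$. By (C1), $\langle e,v\rangle=1$ for all $v\in\partial f(a)$. Hence $0\notin\partial f(a)$.

**The run.** Start at $x_0:=a_0$. Consider the event that, for all $k$ and $l$, the point

$$(\text{center of }\Delta_k)+(\text{radius of }\Delta_k)\,u_{kl}$$

lies outside $\bigcup_iE_i$. By (8) and the union bound, it has probability at least $1-\eta$. These points also avoid $a$ and $b$ almost surely, and then $\nabla f=\nabla h$ at each of them.

On this event we show by induction that $x_{3j}=a_j$, $\nu_{3j}=\sigma_j$ and $\varepsilon_{3j}=\varepsilon_0\mu^j$. This holds for $j=0$. Assume it for $j$ and follow three iterations.

- *Iteration $k=3j$.* Here $S_k=\{(2\sigma_j,-1),(1,1)\}$. Thus $g^{\rm I}(S_k)=(2\sigma_j,0)$, whose norm exceeds $\nu_k$, and $d_k=b_j-a_j$. By (7), the step $t=1$ satisfies (4). Hence $x_{k+1}=b_j$.

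- *Iteration $k=3j+1$.* Here $\|\nabla f(x_k)\|=\sigma_j=\nu_k$. By (2), this is a reduction iteration.

- *Iteration $k=3j+2$.* Here $S_k=\{w_{2j+1},(-1,1)\}$, with $w_{2j+1}\in(-1,0)\times(0,1)$. Thus $g^{\rm I}(S_k)=w_{2j+1}$, whose norm $\sigma_j$ exceeds $\nu_k=\sigma_{j+1}$, and $d_k=a_{j+1}-b_j$. By (7), the step $t=1$ satisfies (4). Hence $x_{k+1}=a_{j+1}$.

This completes the induction, and so $x_{3j}\to a$. ∎

*Remark 6.1* The example locates the error in the last part of the proof of [7, Theorem 5.1]. There, the bound $\sum_k\|x_{k+1}-x_k\|\,\|g_k\|<\infty$ is combined with a lower bound on $\|g^{\rm s}(S_k)\|$ to conclude that certain steps have finite total length. However, $g_k$ may be the much shorter Ideal vector. At our iterations $k=3j$, $\|g^{\rm s}(S_k)\|\to1/\sqrt5$, while $\|g_k\|=2\sigma_j$ and every step has length one.

The limited line search of [7] accepts the same unit steps. The example therefore also contradicts [7, Theorem 5.3], when that statement is read as concerning all cluster points of $\{x_k\}$.

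## 7 Conclusion

The convergence analysis of GSI reduces to the density of the samples, a selection of $2n$ gradients, and the projection inequality. For the original method, these show that, unless $f(x_k)\to-\infty$, the radius and tolerance almost surely tend to zero and the reduction iterates cluster only at Clarke stationary points. Other cluster points may fail to be stationary. Adding the test $\|g^{\rm I}(S_k)\|>\kappa\|\nabla f(x_k)\|$, for any fixed $\kappa\in(0,1]$, restores the full conclusion stated in [7].
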